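\documentclass[10pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H^s}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\lvert#1\rangle\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\restated}[2]{\medskip\noindent\textbf{Theorem~\ref{#1} (restated).} \emph{#2}\medskip}

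\title{\textbf{The resource cost of quantum function approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Quantum learning models can approximate every continuous function. We ask how much coherence, entanglement, imaginarity or magic their trainable gates must supply to do so, at unrestricted depth. The known lower bounds on this cumulative resource power never exceed two. We show that the cost in coherence and entanglement is unbounded and determine its order. Suppose that each qubit encodes $d$ features and that the target has smoothness $s<d/2$. The worst-case entangling power at accuracy $\eps$ is then $\Theta(\eps^{1-d/(2s)})$ for any number of qubits. The cohering power on $q$ qubits is smaller by a factor $\Theta(\sqrt{2^q\log(1/\eps)})$, almost up to the width at which it becomes polylogarithmic. Above smoothness $d/2$, a bounded power suffices at every accuracy. For an individual Lipschitz target on one or two qubits, the logarithm of the cost agrees with the Boolean circuit depth of the target, up to an iterated-logarithm factor and an additive precision term. Imaginarity and magic behave differently. On one qubit we describe exactly which functions are approximable at each power, and a single resourceful gate always suffices.
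\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The size of the weights of a neural network can matter more than their number~\cite{Bartlett}. Classical approximation theory therefore asks for the smallest norm with which a network reaches a given accuracy~\cite{Barron,Jiao}.

Data re-uploading circuits alternate encoding gates with trainable gates and output an expectation value~\cite{PerezSalinas,Schuld}. They are universal already on one qubit~\cite{Yu}. Shaya and Pira~\cite{SP} proposed a physical counterpart of the weight norm for these circuits. Each trainable gate is charged the largest amount of a quantum resource that it can add to a state, and the charges are summed. They proved that the cumulative cohering, imaginarity and entangling powers bound the oscillation of the output, its odd part and its distance from product functions, at every depth.

These inequalities are attained by special targets, but they saturate. Whatever the target and the accuracy, they demand a cohering power of at most two, and an imaginarity or entangling power of at most one. They leave open how much power approximation really takes, and even whether some fixed power suffices for all targets. We call the least sufficient power the \emph{cost} of the target and bound it from both sides.

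Consider for example the Lipschitz functions of four variables, approximated on one qubit. Describing such a function to accuracy $\eps$ takes about $\eps^{-4}$ bits. We find that the worst-case cohering power has order $1/(\eps\sqrt{\log(1/\eps)})$. It diverges as $\eps\to0$, although much more slowly than the description length.

\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{Coherence and entanglement.} We determine the worst-case cost of H\"older classes up to constant factors (Theorem~\ref{thm:rates}). It grows polynomially in $1/\eps$ below the smoothness $d/2$ and is bounded above that smoothness. Additional qubits reduce the cohering power at the rate $2^{-q/2}$, whereas they do not change the order of the entangling power.

\item \textbf{Individual targets.} The cost of a Lipschitz target is governed by its classical complexity. Shallow Boolean circuits give quantum circuits of small power, and quantum circuits of small power, however deep, give shallow Boolean circuits (Theorem~\ref{thm:depth}).

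\item \textbf{Imaginarity and magic.} For one qubit and one input variable, we identify the approximable functions at every value of these two powers (Theorem~\ref{thm:exact}). Imaginarity power one is universal. The required magic power depends only on the value of the target at zero.
\end{enumerate}
Table~\ref{tab:summary} compares the four resources.

\begin{table}[t]
\centering
\caption{Cost of uniform approximation at unrestricted depth, with $A_\eps=\eps^{1-d/(2s)}$. The rate for coherence holds for $2^q\le A_\eps^{2-\kappa}$ with fixed $\kappa>0$. The last column refers to the smallest number of qubits, and the last two rows to one qubit and $d=1$.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Resource & Worst case, $s<d/2$ & Worst case, $s>d/2$ & Cost of a target $g$ is governed by\\
\midrule
Coherence & $\Theta\bigl(A_\eps/\sqrt{2^q\log(1/\eps)}\bigr)$ & $O(1)$ & Boolean depth\\
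Entanglement & $\Theta(A_\eps)$ & $O(1)$ & bipartite Boolean depth\\
Imaginarity & $\le1$ & $\le1$ & odd part of $\arccos g$\\
Magic & one gate & one gate & $g(0)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:framework} defines the models and the cost. Sections~\ref{sec:rates}--\ref{sec:exact} state the three theorems, explain their proofs and relate them to earlier work. Section~\ref{sec:outlook} discusses what remains open. Complete proofs follow in the appendices.

\section{Framework and notation}
\label{sec:framework}

We write $R_a(t)=e^{-\ii t\sigma_a/2}$ for the Pauli rotations, $R_{ZZ}(\gamma)=e^{-\ii\gamma Z\otimes Z/2}$, and $O(V)\in\mathrm{SO}(3)$ for the Bloch rotation of a one-qubit gate $V$. The symbol $\log$ denotes the binary logarithm and $\log^*$ the iterated logarithm. Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the dimension $d$, the smoothness $s$ and, where it occurs, the parameter $\kappa$. They never depend on the number $q$ of qubits.

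\subsection{Resource power}

We use the definitions of Ref.~\cite{SP}. Let $R$ be the generalized robustness of coherence, imaginarity, magic or entanglement. The power of a gate is $p_R(V)=\max_\rho\{R(V\rho V^\dagger)-R(\rho)\}$, where $\rho$ ranges over the states of the qubits on which $V$ acts. The definition gives $p_R(VW)\le p_R(V)+p_R(W)$ for gates on the same qubits. The cumulative power $P_R$ of a circuit is the sum of the powers of its trainable gates. By Ref.~\cite[Lemmas~2.1 and~5.1]{SP},
\begin{equation}
p_C(V)=\sqrt{1-O(V)_{zz}^2},\qquad p_I(V)=\sqrt{1-O(V)_{yy}^2},\qquad p_E(R_{ZZ}(\gamma))=|\sin\gamma|.
\label{eq:powers}
\end{equation}
The magic power $p_M$ of a one-qubit gate vanishes exactly for Clifford gates.

\subsection{The two models}

In both models $q$ qubits start in $\ket{0\cdots0}$. A circuit is any finite sequence of allowed gates, and its model function $f$ is the expectation value of the readout.

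\paragraph{Coherence.}
The input is $x\in[-1,1]^d$, and $q\ge1$. The allowed gates are the encoding gates $R_z(x_i)$ on any qubit, arbitrary one-qubit gates, and incoherent gates on any number of qubits. An incoherent gate is a permutation matrix times a diagonal unitary and has power zero. The readout is $Z$ on the first qubit.

\paragraph{Entanglement.}
The input is a pair $(x,y)\in[-1,1]^d\times[-1,1]^d$, and $q\ge2$. The first qubit is assigned to $x$, the second to $y$, and every further qubit to either of them. A qubit can encode the coordinates of its own input by $R_z$ gates. One-qubit gates are free. The gate $R_{ZZ}(\gamma)$ may act on any pair of qubits and is always charged $|\sin\gamma|$. The readout is $Z\otimes Z$ on the first two qubits.

\medskip
For $d=1$ and the smallest $q$, these are the models of Ref.~\cite{SP} with phase encoding and a pure initial state. On one qubit, merging consecutive trainable gates does not increase the power, and the mixed initial state used there only rescales $f$.

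\subsection{Cost and smoothness}

The \emph{cost} of a target $g$ at accuracy $\eps$ is
\begin{equation}
\cost_R(g,\eps)=\inf\{P_R:\ \norm{f-g}_\infty\le\eps\},
\end{equation}
where the infimum runs over circuits of every depth on $q$ qubits. The cost of a class is the supremum over its members.

Write $s=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. The $C^s$ norm is the largest of the uniform norms of the derivatives of order at most $k$ and the $\alpha$-H\"older constants of those of order $k$. The class $\Hs$ consists of the restrictions to the input domain of the functions with $C^s$ norm at most $1/2$. These functions have $d$ variables in the coherence model and $2d$ variables in the entanglement model.

\section{Coherence and entanglement for smooth targets}
\label{sec:rates}

Both costs are expressed through
\[
A_\eps=\eps^{1-d/(2s)},
\]
which diverges as $\eps\to0$ exactly when $s<d/2$.

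\begin{theorem}[Cost of H\"older classes]
\label{thm:rates}
Fix $d\ge1$, $s>0$ and $0<\kappa<2$. The following statements hold for all sufficiently small $\eps$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $s<d/2$, then for every $q\ge2$,
\begin{equation}
\cost_E(\Hs,\eps)\asymp A_\eps.
\end{equation}
\item If $s<d/2$ and $2^q\le A_\eps^{2-\kappa}$, then
\begin{equation}
\cost_C(\Hs,\eps)\asymp\frac{A_\eps}{\sqrt{2^q\log(1/\eps)}}.
\label{eq:rateC}
\end{equation}
If instead $2^q\ge A_\eps^2$, this cost is at most polynomial in $\log(1/\eps)$.
\item Both costs are $O(\log(1/\eps))$ if $s=d/2$, and $O(1)$ if $s>d/2$.
\end{enumerate}
\end{theorem}

In particular, no finite cohering or entangling power makes the models of Ref.~\cite{SP} universal. For $s<d/2$ and a large entangling budget $P$, the smallest worst-case error has order $P^{-2s/(d-2s)}$. The same exponent occurs in the lower bound of Jiao, Wang and Yang for norm-constrained ReLU networks~\cite{Jiao}, which depends on the depth.

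The lower bounds in Appendix~\ref{app:rates} cannot count gates, because a circuit of small power may contain arbitrarily many. We instead regard the circuit as a Hamiltonian evolution for a time $O(P)$ and sample $O(P^2/\eps^2)$ terms of the Hamiltonian. A sample is described by $O(2^q\log(1/\eps))$ bits in the coherence model and by $O(\eps^{-d/s})$ bits in the entanglement model. A comparison with the description length of $\Hs$ gives the two rates. The sampling step is a form of Maurey's method~\cite{Pisier} and of the qDRIFT product formula~\cite{Campbell,Berry}, whose concentration was established by Chen, Huang, Kueng and Tropp~\cite{Chen}.

The upper bounds implement $R_y(\arccos g)$ one wavelet scale at a time. A rotation by an angle $h(x)$ needs a cohering power of at most the absolute sum of the Fourier coefficients of $h$. This gives part (c), in parallel with Bernstein's theorem on absolutely convergent Fourier series~\cite{Zygmund} and with the summable phase factors of infinite quantum signal processing~\cite{Dong}. It misses the denominator in~\eqref{eq:rateC}, however. To gain that factor we use the fact that the rotations do not commute. Conjugation can multiply the angle by any sign pattern of small Boolean depth, at a small additive price. We use such patterns first to flatten the Fourier spectrum, by an iterated truncation as in Ref.~\cite{LV}. We then use them to let about $\log(1/\eps)$ parts of the domain share each Fourier term, in the spirit of Lupanov's circuit synthesis~\cite{Lupanov}. The other qubits allow $2^{q-1}$ of these constructions to run on the same trainable gates.

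The sampling argument also shows that the power controls generalization.

\begin{proposition}[Cohering power bounds the generalization error]
\label{prop:gen}
Consider the circuits of the coherence model with $P_C\le P$ and at most $L$ encoding calls. Let the loss take values in $[0,1]$ and be $1$-Lipschitz in the prediction. With probability at least $1-\delta$ over $N_{\mathrm s}\ge2$ independent, identically distributed samples, the expected and the empirical loss of every such circuit differ by at most
\[
C(1+P)\sqrt{\frac{2^q\,(q+\log(2L+1))}{N_{\mathrm s}}}\,\log N_{\mathrm s}+\sqrt{\frac{\ln(2/\delta)}{2N_{\mathrm s}}}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:sampling}. The bound is linear in the power and depends on the depth only through $\log L$. Bounds from counting trainable gates grow as the square root of their number~\cite{Caro}. The general robustness bound of Bu et al.~\cite[Theorem~2]{Bu} gains a multiplicative factor with each resourceful gate until it saturates.

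\section{Individual targets and Boolean depth}
\label{sec:depth}

We now fix one target and take $q=1$ for coherence and $q=2$ for entanglement. Let $n$ be a power of two, and consider the grid of all inputs $\pi m/n$ with integer vectors $m$.

A Boolean circuit has AND and OR gates of fan-in two, and NOT gates, which do not count towards its depth. It reads \emph{elementary bits}. For coherence these are the binary digits of the coordinates of $m$ modulo $n$. For entanglement they are all Boolean functions of the index of $x$ alone or of the index of $y$ alone, as in bipartite formula complexity~\cite{Jukna}. Let $\depth_R(g,\eps)$ be the least depth of a Boolean circuit that outputs, at every grid point, the binary digits of a number $(1+z)/2\in[0,1]$ such that $z$ is within $\eps$ of the value of $g$.

\begin{theorem}[Cost and Boolean depth bound each other]
\label{thm:depth}
Let $R\in\{C,E\}$, and let $g$ take values in $[-1,1]$ and be $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge1$. Let $0<\eps\le1/2$ and $n\ge\pi\Lambda/\eps$. Then
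\begin{align}
\cost_R(g,4\eps)&\le4^{\depth_R(g,\eps)}\Bigl(\frac{\log n}{\eps}\Bigr)^{C},\label{eq:depthA}\\
\depth_R(g,2\eps)&\le C\log S\,\log^*S,\qquad S=\bigl(2+\cost_R(g,\eps)\bigr)\frac{\log n}{\eps}.\label{eq:depthB}
\end{align}
\end{theorem}

For the smallest admissible $n$, the Lipschitz constant enters only through $\log n$, the number of digits per coordinate. The theorem is therefore informative for targets that vary rapidly. Since Boolean depth is proportional to the logarithm of formula size~\cite{Jukna}, it relates cost and formula size polynomially, apart from the precision factor and an iterated logarithm in one exponent.

The proof of~\eqref{eq:depthA} in Appendix~\ref{app:depth} adapts Barrington's construction~\cite{Barrington}, in its one-qubit form~\cite{AMP,CKP}, to continuous inputs. The Boolean computation fails between the grid cells, but we use it only to conjugate a gate that is the identity there. For~\eqref{eq:depthB} we sample the quantum circuit and multiply the resulting matrices with Jung's circuits~\cite{Jung}.

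For example, the grid values of $g(x)=\cos(\lambda x^2)$ require two multiplications of numbers with $O(\log n)$ digits and a table for the cosine. At fixed accuracy, its cohering cost is thus polynomial in $\log\lambda$. Yet $\int_{-1}^1g(x)e^{\ii kx}\,dx=O(\lambda^{-1/2})$ uniformly in $k$, so every good approximation of $g$ has an absolute Fourier sum of order at least $\sqrt\lambda$. The cost can be exponentially smaller than this norm.

The theorem also explains why strong lower bounds for explicit targets are difficult. Fix $\eps$ and consider targets whose grid values can be computed to accuracy $\eps$ in time polynomial in $\log n$. If their cost at accuracy $4\eps$ were superpolynomial in $\log n$, then~\eqref{eq:depthA} would show that $\mathsf P$ is not contained in nonuniform $\mathsf{NC}^1$.

\section{Imaginarity and magic}
\label{sec:exact}

For the remaining two resources the approximable functions have a closed description. We take one qubit with phase encoding of $x\in[-1,1]$ and write $h_\odd(x)=[h(x)-h(-x)]/2$.

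\begin{theorem}[Approximable functions at a given power]
\label{thm:exact}
Let $g:[-1,1]\to[-1,1]$ be continuous.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $0\le p\le1$, $g$ is a uniform limit of model functions with $P_I\le p$ if and only if
\begin{equation}
\norm{(\arccos g)_\odd}_\infty\le\arcsin p.
\label{eq:imag}
\end{equation}
\item For $p\ge0$, $g$ is a uniform limit of model functions with $P_M\le p$ if and only if $g(0)$ lies in the closure of $\{O(V)_{zz}:p_M(V)\le p\}$.
\end{enumerate}
In both cases one trainable gate of nonzero power suffices.
\end{theorem}

Every target satisfies~\eqref{eq:imag} with $p=1$. For smaller $p$, the condition implies the bound $\norm{g_\odd}_\infty\le p$ of Ref.~\cite[Theorem~2]{SP}. The proof in Appendix~\ref{app:exact} uses real gates to move the state, at each input, to a position where one fixed rotation about the $x$ axis creates exactly the required asymmetry. Part (b) is a short consequence of the Clifford construction in Ref.~\cite{SP}.

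\section{Discussion and outlook}
\label{sec:outlook}

The four resources fall into two groups. Imaginarity and magic remove a single obstruction, a reflection symmetry or a constraint at one input, and one gate is enough to remove it. Coherence and entanglement measure the complexity of the target. The information that a circuit can carry grows quadratically with their power, and Theorem~\ref{thm:rates} shows that this capacity can be used up to a constant factor. As in Ref.~\cite{SP}, all statements concern a specified encoding and gate set. They bound the power of the gates, which can exceed the resource present in the state.

\paragraph{Open questions.}
\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{Finer descriptions.} We have not determined the growth of the cost at $s=d/2$. Theorem~\ref{thm:depth} locates the cost of each target but does not identify the exact class of functions at a given positive $P_C$ or $P_E$.
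\item \textbf{Free local registers.} Our entanglement model charges every two-qubit gate. If gates between qubits with the same input are free, the problem becomes one of communication with bounded memory. What is the optimal dependence on $q$ in that model?
\item \textbf{Depth and training.} Our constructions do not economize on encoding calls. Can the optimal power be reached at nearly optimal depth, and can training with a penalty on $P_R$ find such circuits?
\end{enumerate}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendix~\ref{app:sampling} supplies the tool for the lower bounds, and Appendix~\ref{app:blocks} the tools for the upper bounds. Appendices~\ref{app:rates}--\ref{app:exact} prove Theorems~\ref{thm:rates}--\ref{thm:exact}.

\section{Sampling a circuit of bounded power}
\label{app:sampling}

Fix a finite set $\Omega$ of inputs. For each model we define a dictionary $\D$ and a set $\M$ of readouts. Their elements are matrix-valued functions on $\Omega$.

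In the coherence model, $\D$ consists of the Hermitian matrices with zero diagonal and exactly one nonzero entry in each row. The positions of these entries do not depend on $x$. Each has the form $\omega e^{\ii k\cdot x}$, where $\omega\in\{\pm1,\pm\ii\}$ and $k\in\Z^d$ may vary between entries. The set $\M$ consists of the constant diagonal matrices with entries $\pm1$.

In the entanglement model, $\D$ consists of the functions $\xi(x)\xi'(y)G$. Here $\xi$ and $\xi'$ take values in $\{\pm1\}$, and $G$ is a product of Pauli matrices on two different qubits. The set $\M$ consists of the observables $(a(x)\cdot\sigma)\otimes(b(y)\cdot\sigma)$ on the first two qubits, with unit vectors $a(x),b(y)\in\R^3$.

In both cases $\D=-\D$, and $D^2=\id$ for $D\in\D$. Given $P>0$ and an integer $\nu\ge1$, a \emph{sampled function} is
\begin{equation}
\tilde f=\bra{0\cdots0}U^\dagger MU\ket{0\cdots0},\qquad U=e^{-\ii\tau D_\nu}\cdots e^{-\ii\tau D_1},\qquad\tau=8P/\nu,
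\label{eq:sampled}
\end{equation}
with $D_j\in\D$ and $M\in\M$.

\begin{lemma}[Sampling]
\label{lem:sampling}
Let $f$ be the model function of a circuit with cumulative power at most $P$, and let $0<\eta\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\nu\ge512P^2/\eta^2$, then for every probability measure $\mu$ on $\Omega$ some sampled function satisfies $\norm{\tilde f-f}_{L^2(\mu)}\le\eta$.
\item If $\nu\ge2048P^2\ln(4|\Omega|)/\eta^2$, some sampled function satisfies $|\tilde f-f|\le\eta$ on $\Omega$.
\end{enumerate}
For a circuit of the coherence model with $L$ encoding calls, frequencies $k\in\{-L,\ldots,L\}^d$ suffice.
\end{lemma}

\begin{proof}
We first write the circuit as a Hamiltonian evolution. Call encoding gates and gates of power zero \emph{free}. Up to free gates on both sides, a charged gate equals $e^{-\ii\gamma G/2}$ with $0\le\gamma\le\pi/2$ and has power $\sin\gamma$. For coherence $G$ is $Y$ on one qubit, by the Euler decomposition. For entanglement $G$ is $Z\otimes Z$. In both cases a shift of $\gamma$ by $\pi$ and a change of its sign are effected by free gates. The angles of the circuit therefore satisfy $\sum_j\gamma_j\le\pi P/2$.

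Move all free gates to the end of the circuit and absorb them into the readout. The $j$th generator becomes $H_j=F_j^\dagger G_jF_j$, where $F_j$ is the product of the preceding free gates. We claim that $H_j\in9\conv\D$ and that the new readout lies in $\M$.

For coherence, a product of free gates is, up to a global phase, a fixed permutation matrix times a diagonal matrix with entries $e^{\ii(\phi+k\cdot x)}$, $k\in\{0,\ldots,L\}^d$. The new readout is thus in $\M$. The matrix $H_j$ has the form required for $\D$, with frequencies in $\{-L,\ldots,L\}^d$, except that the factors $\omega$ are arbitrary phases. Every phase lies in $\sqrt2\conv\{\pm1,\pm\ii\}$. Decomposing each pair of conjugate entries independently gives $H_j\in\sqrt2\conv\D$, which suffices because $0\in\conv\D$.

For entanglement, a product of free gates is a tensor product of one-qubit gates, each depending on $x$ or on $y$ only. The new readout is again in $\M$. The matrix $H_j$ is a sum of nine Pauli products with coefficients of the form $a(x)b(y)$, $|a|,|b|\le1$. On a finite set, a function bounded by one is a convex combination of sign functions. This proves the claim.

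Since $\sum_j9\gamma_j/2\le8P$, the function $f$ is the output of an evolution for the time $t_*=8P$ under a piecewise constant Hamiltonian $H(t)\in\conv\D$. We pad with $H=0$ if necessary.

Divide this time into $\nu$ intervals of length $\tau$. Choose independent random $D_j\in\D$ whose mean is the average $\overline H_j$ of $H(t)$ over the $j$th interval, and define $\tilde f$ by~\eqref{eq:sampled}. Fix an input. Commutators with elements of $\conv\D$ have norm at most two as maps on the trace class. By the Dyson expansion with integral remainder, the exact channel of the $j$th interval differs from $\rho\mapsto\rho-\ii\tau[\overline H_j,\rho]$ by at most $2\tau^2$. The same holds for the mean of the sampled channel. Independence and telescoping give
\[
|\mathbb E\tilde f-f|\le4\nu\tau^2=4t_*^2/\nu.
\]
Changing one $D_j$ changes its gate by at most $2\tau$ in operator norm, and $\tilde f$ by at most $4\tau$. The Efron--Stein and bounded differences inequalities~\cite[Corollary~3.2 and Theorem~6.2]{BLM} yield
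\[
\operatorname{Var}\tilde f\le4t_*^2/\nu,\qquad\Pr\bigl(|\tilde f-\mathbb E\tilde f|\ge\eta/2\bigr)\le2e^{-\nu\eta^2/(32t_*^2)}.
\]
In (a) we have $\nu\ge8t_*^2/\eta^2$, so $\mathbb E(\tilde f-f)^2\le\eta^2/2+\eta^4/4\le\eta^2$ at every input. Integration over $\mu$ proves (a). In (b) the bias is at most $\eta/2$ and the probability above is at most $1/(2|\Omega|)$. A union bound proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We may assume $P>0$. With frequencies in $\{-L,\ldots,L\}^d$, the dictionary has at most $(4\cdot2^q(2L+1)^d)^{2^q}$ elements, and $|\M|=2^{2^q}$. By Lemma~\ref{lem:sampling}(a), for every empirical measure the logarithm of the $L^2$ covering number at a scale $\eta\le1$ is at most
\[
C(1+P)^2\,2^q\,(q+\log(2L+1))/\eta^2.
\]
Dudley's entropy integral from $N_{\mathrm s}^{-1/2}$ to $1$ bounds the Rademacher complexity by the first term in the proposition. Symmetrization, contraction and the bounded differences inequality then give the statement~\cite[Chaps.~4 and~5]{Wainwright}.
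\end{proof}

\section{Building blocks}
\label{app:blocks}

A unitary-valued function on the input domain is \emph{realizable with power $P$} if it is a uniform limit of circuits with cumulative power at most $P$. Powers add under products. Uniform limits preserve the bound, and so do adjoints, because $R_z(-x_i)=XR_z(x_i)X$.

We call the qubits after the first the \emph{register} and label its basis states by $u$. For entanglement we use only two qubits. A real function $h$ is an \emph{angle of power $P$} if some map realizable with power $P$ sends $v\otimes\ket{0\cdots0}$ to $R_y(h)v\otimes\ket{0\cdots0}$ for all $v\in\mathbb C^2$. Angles can be added at the sum of their powers. If $h$ is an angle of power $P$ and $\norm{\cos h-g}_\infty<\eps$, then $\cost_R(g,\eps)\le P$.

\subsection{Elementary rotations}

For $h(x)=\sum_{k\in\Z^d}\hat h(k)e^{2\ii k\cdot x}$ put $\norm{h}_W=\sum_k|\hat h(k)|$. The next lemma tracks the power in the Lie product construction of Ref.~\cite[App.~E.1]{SP} and extends it to a register. The Lie product formula converges uniformly for uniformly bounded generators.

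\begin{lemma}
\label{lem:rot}
\textup{(a)} In the coherence model, let $h_u$ be real functions with $\norm{h_u}_W\le a$ for all $u$. Then $\sum_uR_y(h_u)\otimes\proj u$ is realizable with power $a$.

\textup{(b)} In the entanglement model, let $a(x)$ and $b(y)$ be real and continuous. Then $e^{-\ii ab\,Y\otimes Z/2}$ is realizable with power $\norm a_\infty\norm b_\infty$. In particular, $ab$ is an angle of this power.
\end{lemma}

\begin{proof}
(a) Let $X_u$ be the incoherent gate that flips the first qubit when the register holds $u$. The product $X_uR_z(-x_i)X_uR_z(x_i)$ acts as $R_z(2x_i)$ for this register value and as the identity for all others. Hence
\[
W=\sum_uR_z(\vartheta_u)\otimes\proj u,\qquad\vartheta_u=2k_u\cdot x+\phi_u,
\]
is a circuit of power zero for all $k_u\in\Z^d$ and $\phi_u\in\R$. We have $WYW^\dagger+W^\dagger YW=2\sum_u\cos\vartheta_u\,Y\otimes\proj u$, so
\[
\bigl[WR_y(\tfrac a{2l})W^\dagger\,W^\dagger R_y(\tfrac a{2l})W\bigr]^l\longrightarrow\sum_uR_y(a\cos\vartheta_u)\otimes\proj u\qquad(l\to\infty).
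\]
These circuits have power at most $a$ by~\eqref{eq:powers}. Each $h_u=\sum_k|\hat h_u(k)|\cos(2k\cdot x+\arg\hat h_u(k))$ is a countable convex combination of functions $a\cos\vartheta_u$, among which is the zero function. Taking the product of these distributions writes the tuple $(h_u)_u$ as a convex combination of tuples $(a\cos\vartheta_u)_u$. The corresponding gates commute, and their weighted powers sum to at most $a$.

(b) The circuits in (a) with $q=1$ have no entangling power. Since $\pi>2$, the $\pi$-periodic trigonometric polynomials are dense in the continuous functions on $[-1,1]^d$. Each qubit can therefore be rotated at power zero about any fixed axis, by any continuous function of its input. By scaling, let $|a|,|b|\le1$. Conjugation by such rotations turns $Z\otimes Z$ into each of the four operators
\[
\bigl(aY\pm\sqrt{1-a^2}\,X\bigr)\otimes\bigl(bZ\pm\sqrt{1-b^2}\,X\bigr).
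\]
Their average is $ab\,Y\otimes Z$. The Lie product formula with $4l$ gates $R_{ZZ}(\gamma/(4l))$ realizes $e^{-\ii\gamma ab\,Y\otimes Z/2}$ with power $\gamma$ for every $\gamma\ge0$.
\end{proof}

\subsection{Combs}

In this subsection $x$ denotes the whole input, of dimension $d'\in\{d,2d\}$. A \emph{bump} $\psi$ is a tensor product of real $C^2$ functions supported in $[-1/4,1/4]$. Only finitely many bumps will occur, and constants may depend on them. Fix a power of two $n\ge2$ and an offset $x_0$, and put $N=n^d$. The \emph{comb} with coefficients $c:\Z_n^{d'}\to\R$ is
\begin{equation}
[c](x)=\sum_{m\in\Z^{d'}}c(m\bmod n)\,\psi\bigl(n(x-x_0)/\pi-m\bigr).
\end{equation}
The $m$th term is supported in the \emph{cell} $\norm{n(x-x_0)/\pi-m}_\infty\le1/4$. Different cells with congruent indices are at least $3\pi/4>2$ apart in the maximum norm, so at most one of them meets the input domain. On this domain, the periodicity of the coefficients is therefore no restriction.

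We write $[c]_*$ when $\psi$ is replaced by a fixed tensor product of $C^2$ functions with values in $[0,1]$ that equal one on $[-1/4,1/4]$ and are supported in $[-1/2,1/2]$. Then $[c]_*=c(m)$ on cell $m$.

For $d'=d$, write $c=\sum_{k\in\Z_n^d}\hat c(k)e_k$ with $e_k(m)=e^{2\pi\ii k\cdot m/n}$. The Fourier coefficient of $[c]$ at $k\in\Z^d$ has modulus $|\hat c(k\bmod n)|\,|\hat\psi(k/n)|$, where $\hat\psi(t)=\int\psi(z)e^{-2\pi\ii t\cdot z}dz$. Since $|\hat\psi(t)|\lesssim\prod_i(1+t_i^2)^{-1}$, summation over each residue class gives
\begin{equation}
\norm{[c]}_W\lesssim\norm{\hat c}_1,\qquad\norm{[c]_*}_W\lesssim\norm{\hat c}_1.
\label{eq:combW}
\end{equation}
A binary digit $b$ of a coordinate of $m$ is the indicator of an interval in a cyclic quotient of $\Z_n$. The usual estimate for the Dirichlet kernel gives $\norm{\hat b}_1\lesssim\log n$, and hence
\begin{equation}
\norm{[b]_*}_W\lesssim\log n.
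\label{eq:digit}
\end{equation}

\begin{lemma}
\label{lem:comb}
In both models, $[c]$ is an angle of power $C\norm c_\infty\sqrt N$.
\end{lemma}
\begin{proof}
For coherence, Parseval's identity gives $\norm{\hat c}_1\le\sqrt N\norm c_\infty$. Apply~\eqref{eq:combW} and Lemma~\ref{lem:rot}(a).

For entanglement, $c$ is an $N\times N$ matrix, and we use Littlewood's argument~\cite{Littlewood}. Khintchine's inequality gives $\mathbb E|a\cdot\xi'|\ge\norm a_2/\sqrt3$ for a uniform sign vector $\xi'$. Every real matrix $G$ with rows $G_i$ thus satisfies
\[
\sum_{i,j}G_{ij}c_{ij}\le\norm c_\infty\sqrt N\sum_i\norm{G_i}_2\le\norm c_\infty\sqrt{3N}\max_{\xi,\xi'\in\{\pm1\}^N}\sum_{i,j}G_{ij}\xi_i\xi'_j.
\]
By separation, $c$ lies in $\norm c_\infty\sqrt{3N}$ times the convex hull of the matrices $\xi\otimes\xi'$. Each comb $[\xi\otimes\xi']$ is a product of a bounded function of the first input and a bounded function of the second. Apply Lemma~\ref{lem:rot}(b).
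\end{proof}

\subsection{Changing signs}

We use the elementary bits of Section~\ref{sec:depth} for the cell index $m$. In the coherence model, we also count every Boolean function of the register value $u$ as an elementary bit. In the entanglement model, statements about blocks refer only to $u=0$.

\begin{lemma}
\label{lem:sign}
Let a Boolean circuit of depth $\Delta$ compute $F(m,u)$ from elementary bits. There is a map $B=\sum_uB_u\otimes\proj u$, realizable with power $C4^\Delta\log n$, such that on the whole input domain and for all coefficients $c$,
\begin{equation}
B_u\,R_y([c])\,B_u^\dagger=R_y\bigl([(-1)^{F(\cdot,u)}c]\bigr).
\label{eq:sign}
\end{equation}
\end{lemma}
\begin{proof}
We construct $B$ so that, on cell $m$, the Bloch rotation of $B_u$ is the identity if $F(m,u)=0$ and the half-turn about $z$ if $F(m,u)=1$. This half-turn reverses the $y$ axis, so~\eqref{eq:sign} follows on the cells. Outside the cells both sides are the identity.

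For an elementary bit $b(m)$, realize $R_y(\pi[b]_*)$ and conjugate it by a constant gate that takes the $y$ axis to the $z$ axis. For coherence the power is $O(\log n)$ by~\eqref{eq:digit}. For entanglement it is at most $\pi$, since $[b]_*$ is a product of two factors bounded by one. For a function of $u$, use a diagonal gate.

A negation is obtained by multiplying with $R_z(\pi)$, which is free. For a conjunction we use the identity behind Ref.~\cite[Theorem~4]{CKP}. Let $O_1$ and $O_2$ be half-turns about two axes in the $xy$ plane that enclose the angle $\pi/4$. Then $O_1O_2$ is a quarter-turn about $z$. Hence $(O_1^{F_1}O_2^{F_2})^2$ is the half-turn about $z$ if $F_1=F_2=1$, and the identity otherwise. Each of its four factors is obtained from the map for $F_1$ or $F_2$ by conjugation with a constant gate, whose power is at most one. Disjunctions follow from De Morgan's rule. The powers thus satisfy $p_{\Delta+1}\le4p_\Delta+8$, so $p_\Delta\le4^\Delta(p_0+3)$.
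\end{proof}

\subsection{Sharing Fourier coefficients}

The following improvement of Lemma~\ref{lem:comb} is the main step of the upper bound for coherence.

\begin{proposition}
\label{prop:share}
In the coherence model, for every power of two $\ell\ge1$, the comb $[c]$ is an angle of power
\[
C\norm c_\infty\Bigl(1+\sqrt{\frac N{2^q\ell}}\Bigr)+C\,4^\ell\log^C(2n).
\]
\end{proposition}
\begin{proof}
Put $a=\norm c_\infty$, which we may assume positive. List the $\log N$ digits of $m$ in order of increasing significance. Let $u(m)$ consist of the first $q-1$ digits, padded with zeros if there are fewer. Let $w(m)$ consist of the next $\log\ell$ digits, or of as many as remain. The sets on which $(u,w)$ is constant are the cosets of a subgroup of $\Z_n^d$ of size
\[
N_0=\max\{1,N/(2^{q-1}\ell)\}.
\]
Choose a set $\Xi$ of $N_0$ frequencies whose characters restrict to the $N_0$ characters of this subgroup. On every coset, the functions $e_k$, $k\in\Xi$, form an orthonormal basis for the normalized counting measure.

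\emph{Step 1: flattening on one coset.}
A \emph{quadratic sign} is a function $\xi=(-1)^Q$, where $Q$ is a polynomial of degree at most two over $\mathbb F_2$ in the digits of $m$. For a uniformly random $Q$, the values of $\xi$ are uniform and four-wise independent. Indeed, among four distinct points, an affine function can be chosen to equal one at a given point and zero at two others. A product of two affine functions therefore isolates any one of the four.

Let $h$ be a real function on the coset with $\norm h_2\le\rho$, where $\rho>0$, and expand $\xi h=\sum_{k\in\Xi}\beta(k)e_k$. Four-wise independence gives $\mathbb E|\beta(k)|^4\le3\rho^4/N_0^2$. Delete the coefficients with $|\beta(k)|>4\rho/\sqrt{N_0}$. The expected sum of their squared moduli is at most
\[
N_0\cdot\frac{3\rho^4}{N_0^2}\cdot\frac{N_0}{16\rho^2}\le\frac{\rho^2}4.
\]
Thus, for some $\xi$, the remaining coefficients $\beta'$ give $h=\xi\operatorname{Re}\sum_k\beta'(k)e_k+h'$ with a real $h'$ and $\norm{h'}_2\le\rho/2$.

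Start from $h=c$ and $\rho=a$, and apply this step $\log N$ times. The last remainder has norm at most $a/N$, and we expand it without deletion. On the coset $(u,w)$ we obtain the exact representation
\begin{equation}
c=\sum_{t=0}^{\log N}\xi_{t,u,w}\operatorname{Re}\sum_{k\in\Xi}\beta_{t,u,w}(k)e_k,\qquad|\beta_{t,u,w}(k)|\le\alpha_t,\qquad\sum_t\alpha_t\le\frac{9a}{\sqrt{N_0}}.
\label{eq:flat}
\end{equation}
Here $\alpha_t=4a2^{-t}/\sqrt{N_0}$ for $t<\log N$ and $\alpha_{\log N}=a/N$. These bounds do not depend on the coset.

\emph{Step 2: sharing between cosets.}
Fix $u$. For each $t$ and $k$, the vector $(\operatorname{Re}\beta_{t,u,w}(k))_w$ has at most $\ell$ entries, each bounded by $\alpha_t$. It is $\alpha_t$ times a convex combination of sign vectors $\zeta=(\zeta_w)_w$. The same holds for the imaginary parts. Insert these combinations into~\eqref{eq:flat} and collect the terms with the same pair $(t,\zeta)$. For all $m$ with $u(m)=u$ this gives
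\[
c(m)=\sum_{t,\zeta}\zeta_{w(m)}\,\xi_{t,u,w(m)}(m)\,c_{t,\zeta,u}(m),
\]
where $c_{t,\zeta,u}$ is a real combination of the functions $\operatorname{Re}e_k$ and $\operatorname{Im}e_k$ on $\Z_n^d$. Moreover,
\[
\sum_{t,\zeta}\norm{\hat c_{t,\zeta,u}}_1\le2N_0\sum_t\alpha_t\le a_*,\qquad a_*=18a\sqrt{N_0}.
\]
There are at most $J=2^\ell(1+\log N)$ terms. Split a term of norm $r$ into $\lceil rJ/a_*\rceil$ equal parts. This leaves at most $2J$ terms, each of norm at most $a_*/J$. The negative of a quadratic sign is a quadratic sign. After adding zero terms we therefore have, for all $m$,
\begin{equation}
c(m)=\sum_{j=1}^{2J}(-1)^{F_j(m,u(m))}c_{j,u(m)}(m),\qquad\norm{\hat c_{j,u}}_1\le\frac{a_*}J,
\label{eq:shared}
\end{equation}
where $F_j(m,u)=Q_{j,u,w(m)}(m)$ with quadratic polynomials $Q_{j,u,w}$. For register values that do not occur as $u(m)$, set $c_{j,u}=0$ and $Q_{j,u,w}=0$.

\emph{Step 3: the circuit.}
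For fixed $j$ and $w$, each coefficient of $Q_{j,u,w}$ is a Boolean function of $u$ and hence an elementary bit. So $F_j$ is the parity of $O(\ell\log^2(2n))$ conjunctions, each of at most $3+\log\ell$ elementary bits or their negations. Its depth $\Delta$ satisfies $4^\Delta\lesssim(\ell\log(2n))^C$.

By~\eqref{eq:combW} and Lemma~\ref{lem:rot}(a), the gate $\sum_uR_y([c_{j,u}])\otimes\proj u$ is realizable with power $Ca_*/J$. Conjugate it by the map of Lemma~\ref{lem:sign} for $F_j$, and multiply over $j$. By~\eqref{eq:shared}, the result is
\[
U=\sum_uR_y([\tilde c_u])\otimes\proj u\qquad\text{with}\qquad\tilde c_{u(m)}(m)=c(m).
\]
Its power is at most $Ca_*+CJ(\ell\log(2n))^C\lesssim a\sqrt{N_0}+4^\ell\log^C(2n)$.

Finally, let $G$ apply $R_y(\pi[b]_*)$ to one register qubit for each digit $b$ of $u(m)$. By~\eqref{eq:digit} it is realizable with power $O(\log^2n)$. On cell $m$ it takes the register from $\ket{0\cdots0}$ to $\ket{u(m)}$, so $G^\dagger UG$ applies $R_y([c])$ and restores the register. Outside the cells $U=\id$ and $[c]=0$, so the same conclusion holds.
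\end{proof}

\section{Cost of H\"older classes}
\label{app:rates}

\restated{thm:rates}{Let $\eps$ be small. For $s<d/2$, the entangling cost of $\Hs$ has order $A_\eps$ for all $q\ge2$. Its cohering cost has order $A_\eps/\sqrt{2^q\log(1/\eps)}$ if $2^q\le A_\eps^{2-\kappa}$, and is at most polynomial in $\log(1/\eps)$ if $2^q\ge A_\eps^2$. Both costs are $O(\log(1/\eps))$ for $s=d/2$ and bounded for $s>d/2$.}

\begin{proof}[Proof of the upper bounds]
We use the following standard property of Daubechies wavelets with enough regularity and vanishing moments~\cite{Daubechies,Meyer}. There are compactly supported $C^2$ functions $\varphi_0,\varphi_1$ on $\R$ such that every compactly supported $h$ on $\R^{d'}$ of finite $C^s$ norm has a uniformly convergent expansion
\[
h(t)=\sum_{j\ge1}\ \sum_{e\in\{0,1\}^{d'}}\ \sum_{m\in\Z^{d'}}c_{j,e,m}\,\varphi_e(2^jt-m),\qquad|c_{j,e,m}|\lesssim2^{-js}\norm h_{C^s},
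\]
where $\varphi_e$ is the tensor product of the $\varphi_{e_i}$.

Choose an integer $r$ such that $\varphi_0$ and $\varphi_1$ are supported in $[-r/4,r/4]$. Let $g\in\Hs$. Since $|g|\le1/2$, the function $\theta=\arccos g$ has bounded $C^s$ norm. Multiply it by a fixed smooth cutoff that equals one on the input domain, and expand $h(t)=\theta(\pi t/r)$. Sort the indices $m$ by their residues modulo $r$. On the input domain, scale $j$ then becomes a sum of $(2r)^{d'}$ combs with $n=2^j$, bumps $\psi(t)=\varphi_e(rt)$ and coefficients $O(2^{-js})$. The scales beyond some $j_*$ with $2^{j_*}\asymp\eps^{-1/s}$ contribute less than $\eps$ to $\theta$, and hence to $\cos\theta$.

In both models, Lemma~\ref{lem:comb} gives
\[
\cost_R(g,\eps)\lesssim\sum_{j\le j_*}2^{j(d/2-s)}.
\]
This proves (c) and the upper bound in (a). For $s<d/2$, Proposition~\ref{prop:share} gives
\[
\cost_C(g,\eps)\lesssim\frac{A_\eps}{\sqrt{2^q\ell}}+4^\ell\log^C(1/\eps).
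\]
If $2^q\ge A_\eps^2$, take $\ell=1$. If $2^q\le A_\eps^{2-\kappa}$, let $\ell$ be the largest power of two with $4^\ell\le A_\eps^{\kappa/4}$. Then $\ell\asymp\log(1/\eps)$. The first term is at least $A_\eps^{\kappa/2}/\sqrt\ell$ and dominates the second. This proves the upper bounds in (b).
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $s<d/2$ and $n=\lfloor c_0\eps^{-1/s}\rfloor$. Put $\Gamma=(\pi/n)\Z^d\cap[-1,1]^d$, so that
\[
|\Gamma|\asymp\eps^{-d/s}=A_\eps^2/\eps^2.
\]
Take $\Omega=\Gamma$ for coherence and $\Omega=\Gamma\times\Gamma$ for entanglement. For $\zeta\in\{\pm1\}^\Omega$, let $g_\zeta$ be a sum of disjoint, rescaled copies of one smooth bump, of width proportional to $1/n$, with $g_\zeta=8\eps\zeta$ on $\Omega$. Its $C^s$ norm is $O(\eps n^s)$, so $g_\zeta\in\Hs$ if the constant $c_0$ is small enough.

Let $P>\cost_R(\Hs,\eps)$ and $\nu=\lceil512P^2/\eps^2\rceil$. By Lemma~\ref{lem:sampling}(a), every $g_\zeta$ is within $2\eps$ of a sampled function, in the $L^2$ norm of the uniform measure on $\Omega$. For entanglement we also round the vectors $a(x)$ and $b(y)$ of the readout to an $(\eps/2)$-net of the sphere with $O(\eps^{-2})$ points. This changes the output by at most $\eps$.

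Let $\mathcal F$ be the resulting set of functions on $\Omega$. A function within $3\eps$ of $8\eps\zeta$ has the sign $\zeta$ on all but a fraction $9/64<1/4$ of $\Omega$. A Hamming ball of radius $|\Omega|/4$ contains at most $2^{0.82|\Omega|}$ sign patterns. Therefore
\begin{equation}
\log|\mathcal F|\ge|\Omega|/6.
\label{eq:count}
\end{equation}

For coherence, a frequency matters on $\Gamma$ only modulo $2n$. Hence $|\D|\le(4\cdot2^q(2n)^d)^{2^q}$ and $|\M|=2^{2^q}$. If $2^q\le A_\eps^2$, then $q\lesssim\log(1/\eps)$, and $\log|\mathcal F|\lesssim\nu\,2^q\log(1/\eps)$. By~\eqref{eq:count},
\begin{equation}
\nu\gtrsim\frac{A_\eps^2}{\eps^2\,2^q\log(1/\eps)}.
\label{eq:nuC}
\end{equation}

For entanglement, a sampled circuit acts on at most $2\nu$ qubits. Renumbering the qubits after the second does not change its output, so we may assume that it acts on the first $2\nu+2$. Each $D_j$ then has at most $9(2\nu+2)^24^{|\Gamma|}$ possible values, and there are at most $(C/\eps^2)^{2|\Gamma|}$ rounded readouts. If $\nu\le|\Gamma|$, then~\eqref{eq:count} gives
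\[
|\Gamma|^2\lesssim\nu|\Gamma|+|\Gamma|\log(1/\eps).
\]
Since $\log(1/\eps)=o(|\Gamma|)$, we conclude in every case that
\begin{equation}
\nu\gtrsim|\Gamma|\asymp A_\eps^2/\eps^2.
\label{eq:nuE}
\end{equation}

For small $\eps$, both~\eqref{eq:nuC} and~\eqref{eq:nuE} force $\nu\ge2$, so that $\nu\le1024P^2/\eps^2$. Solving for $P$ gives the lower bounds in (a) and (b).
\end{proof}

\section{Cost and Boolean depth}
\label{app:depth}

We use three facts about Boolean circuits. Every function of $k$ bits has depth $O(k)$, by a table. Comparison, multiplication and iterated addition of integers have depth logarithmic in the input length~\cite{Vollmer}. Finally, by Jung's theorem~\cite{Jung,Allender}, the product of a sequence of integer matrices of fixed dimension, given by $t$ bits in total, can be computed in depth $O(\log t\,\log^*t)$.

\restated{thm:depth}{Let $g$ be $\Lambda$-Lipschitz with values in $[-1,1]$, and let $n\ge\pi\Lambda/\eps$ be a power of two. Then $\cost_R(g,4\eps)\le4^{\depth_R(g,\eps)}((\log n)/\eps)^C$ and $\depth_R(g,2\eps)\le C\log S\log^*S$, where $S=(2+\cost_R(g,\eps))(\log n)/\eps$.}

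\begin{proof}
The hypotheses imply $n\ge8$. Again $x$ denotes the whole input.

To prove~\eqref{eq:depthA}, fix a nonnegative $C^2$ function $\varphi$ supported in $[-1,1]$ with $\sum_{j\in\Z}\varphi(t-j)=1$. Put $\varphi_m(x)=\prod_i\varphi(nx_i/\pi-m_i)$. If $\varphi_m(x)\ne0$ at an input $x$, then $|m_i|<n/\pi+1<n/2$, so $m$ is determined by its residue modulo $n$. Let $x_m$ be the grid point of the input domain nearest to $\pi m/n$. Then $\norm{x-x_m}_\infty\le\pi/n$, and hence $|g(x)-g(x_m)|\le\eps$. For coherence, the index of $x_m$ can be computed from $m$ in depth $O(\log\log n)$. For entanglement this computation is absorbed into the elementary bits.

Evaluate an optimal Boolean circuit at $x_m$, and let $k=\lceil\log(1/\eps)\rceil+3$. A table applied to the leading $k+1$ output digits gives signs $\chi_t(m)$ such that
\[
\theta_m=\frac\pi2+\sum_{t=1}^k\chi_t(m)\frac{\pi}{2^{t+1}}\in[0,\pi],\qquad|\cos\theta_m-g(x_m)|\le2\eps.
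\]
Each sign has depth at most $\Delta=\depth_R(g,\eps)+C\log((\log n)/\eps)$. Put $\theta=\sum_m\theta_m\varphi_m$. The cosine is monotone on $[0,\pi]$, so $\cos\theta(x)$ lies between the extreme values of $\cos\theta_m$ among the terms that contribute at $x$. Thus $\norm{\cos\theta-g}_\infty\le3\eps$.

Sort the indices $m$ by their residues modulo four. This writes $\theta$ as a sum of $4^{d'}(k+1)$ combs of resolution $n/4$. The coefficients of each comb are a constant, at most $\pi/2$, times a sign of depth at most $\Delta$. A comb with such constant coefficients is realized with power $O(1)$ by~\eqref{eq:combW} and Lemma~\ref{lem:rot}(a), or by Lemma~\ref{lem:rot}(b). Lemma~\ref{lem:sign} supplies the signs. Hence $\theta$ is an angle of power $O(k\,4^\Delta\log n)$, which proves~\eqref{eq:depthA}.

To prove~\eqref{eq:depthB}, choose a circuit with error at most $\eps$ and power at most $P=\cost_R(g,\eps)+1$. Apply Lemma~\ref{lem:sampling}(b) to the grid with $\eta=\eps/2$. We obtain a sampled function with $\nu\lesssim S^2$ that is within $3\eps/2$ of $g$ at every grid point. It is an entry of a product of at most $2\nu+2$ unitary matrices of dimension at most four. These are the gates
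\[
e^{\pm\ii\tau D_j}=\cos\tau\,\id\pm\ii\sin\tau\,D_j
\]
and the one or two local factors of the readout. Approximating all their entries to $O(\log S)$ binary digits changes the product by at most $\eps/4$.

These approximations can be computed in depth $O(\log S)$. For entanglement, each gate depends on two elementary bits, and the digits of the readout factors are themselves elementary bits. For coherence, the readout is constant and each gate depends on one number $e^{\ii\pi k\cdot m/n}$ with a fixed vector $k$. The integer $k\cdot m\bmod2n$ can be computed in depth $O(\log\log n)$. Its leading $O(\log S)$ digits determine the gate to the required precision, and a table supplies the entries.

Separate real and imaginary parts and scale by a power of two. We are left with a product of integer matrices of fixed dimension and total length at most $S^C$. Jung's theorem evaluates it in depth $O(\log S\log^*S)$. Taking the required real entry, rescaling and truncating to the range $[-1,1]$ adds depth $O(\log S)$. The total error is less than $2\eps$.
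\end{proof}

\section{Imaginarity and magic}
\label{app:exact}

\restated{thm:exact}{A continuous $g:[-1,1]\to[-1,1]$ is uniformly approximable with $P_I\le p\le1$ exactly when $\norm{(\arccos g)_\odd}_\infty\le\arcsin p$. It is uniformly approximable with $P_M\le p$ exactly when $g(0)$ lies in the closure of $\{O(V)_{zz}:p_M(V)\le p\}$. One gate of nonzero power suffices in each case.}

\begin{proof}[Proof of \textup{(a)}]
Consider a circuit with trainable gates $V_j$ and final Bloch vector $b(x)$, and let $T=\operatorname{diag}(1,-1,1)$. Then $Tb(-x)$ is the final Bloch vector at the input $x$ when each $O(V_j)$ is replaced by $TO(V_j)T$. These two rotations differ by $2p_I(V_j)$ in operator norm~\cite[App.~D]{SP}. The images of a unit vector under them thus enclose an angle of at most $2\arcsin p_I(V_j)$. Replacing the gates one at a time bounds the angle between $b(x)$ and $Tb(-x)$ by the sum of these angles. The polar angles of the two vectors are $\arccos f(x)$ and $\arccos f(-x)$. Since $\arcsin$ is superadditive on $[0,1]$,
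\[
|\arccos f(x)-\arccos f(-x)|\le2\sum_j\arcsin p_I(V_j)\le2\arcsin p.
\]
This inequality passes to uniform limits, which proves necessity.

For sufficiency we first identify some free rotations. The gate $W=R_z(kx)$ is a circuit with real trainable gates for every $k\in\Z$, because conjugation by $R_y(\pi)$ inverts $R_z(x)$. We have
\[
W^\dagger YW+WYW^\dagger=2\cos(kx)\,Y,\qquad W^\dagger YW-WYW^\dagger=2\sin(kx)\,X.
\]
By the Lie product formula, $R_y(a\cos kx)$ and $R_x(a\sin kx)$ are uniform limits of circuits with $P_I=0$. By Fej\'er's theorem, so are $R_y(h)$ for continuous even $h$ and $R_x(h)$ for continuous odd $h$. Conjugation by $R_y(\pm\pi/2)$ gives $R_z(h)$ for odd $h$.

Let $\theta=\arccos g$ and $\beta=\norm{\theta_\odd}_\infty\le\arcsin p$. If $\beta=0$, the rotation $R_y(\theta)$ is free. If $\beta=\pi/2$, replace $\theta$ by $(1-t)\theta$ and let $t\downarrow0$. We may thus assume $0<\beta<\pi/2$. Define the continuous odd function
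\[
\alpha=\arcsin\bigl(\sin\theta_\odd/\sin\beta\bigr).
\]
The gates $R_x(-\beta)R_z(\alpha)R_y(\pi/2)$ take $\ket0$ to the state with Bloch vector
\[
(\cos\alpha,\ \cos\beta\sin\alpha,\ -\sin\theta_\odd).
\]
Its transverse part has length $\cos\theta_\odd>0$ and a nonnegative first component. Its azimuth $\phi(x)\in[-\pi/2,\pi/2]$ is therefore continuous and odd. The free rotation $R_z(-\phi)$ takes the vector to $(\cos\theta_\odd,0,-\sin\theta_\odd)$, whose polar angle is $\pi/2+\theta_\odd$. The function $\theta-\theta_\odd-\pi/2$ is even, so the rotation about $y$ by this angle is also free. After it the output is $\cos\theta=g$. The only charged gate is $R_x(-\beta)$, with power $\sin\beta\le p$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
At $x=0$ a circuit equals the product $V$ of its trainable gates. Hence $f(0)=O(V)_{zz}$ and $p_M(V)\le P_M$, which proves necessity.

For sufficiency, an arbitrarily small change of $g$ lets us assume $g(0)=O(V)_{zz}$ with $p_M(V)\le p$. Put $\theta=\arccos g$, and let $\phi$ be an azimuth of the Bloch vector of $V\ket0$. Define
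\[
U(x)=R_z(\phi)R_y\bigl(\theta(x)-\theta(0)\bigr)R_z(-\phi).
\]
Then $U(0)=\id$, and $U(x)V\ket0$ has the $Z$ expectation value $g(x)$. By the first step in the proof of Lemma~\ref{lem:rot}(b), $U$ is a uniform limit of one-qubit circuits $U_l$, and hence of $U_l(x)U_l(0)^\dagger$. The latter is a finite product of factors $GR_z(x)G^\dagger$ with constant $G\in\mathrm{SU}(2)$. It remains to approximate each factor uniformly by words in Clifford gates and encoding gates.

We use the following result from the proof of Theorem~4 in Ref.~\cite[App.~F]{SP}. For $G\in\mathrm{SU}(2)$ and $\delta,\eta\in(0,1)$, there are a word $W$ and a function $\omega$ such that $W(x)$ is within $\eta$ of $R_z(\omega(x))GR_z(-\omega(x))$ in operator norm for $\delta\le|x|\le1$. For diagonal $G$ the conjugation has no effect. Clifford conjugation and the Euler decomposition then give, for every $G$, a word $W$ within $\eta$ of $G$ itself on this set.

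The word $W(x)R_z(x)W(x)^\dagger$ is within $2\eta$ of $GR_z(x)G^\dagger$ for $|x|\ge\delta$. For $|x|<\delta$ both operators are within $\delta/2$ of the identity. Letting $\delta$ and $\eta$ tend to zero completes the proof, with $V$ as the only charged gate.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AMP} F. Ablayev, C. Moore and C. Pollett, Quantum and stochastic branching programs of bounded width, arXiv:quant-ph/0201139 (2002).
\bibitem{Allender} E. Allender, Arithmetic circuits and counting complexity classes, in \emph{Complexity of Computations and Proofs}, Quaderni di Matematica 13 (2004).
\bibitem{Barrington} D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$, J. Comput. Syst. Sci. 38, 150 (1989).
\bibitem{Barron} A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inf. Theory 39, 930 (1993).
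\bibitem{Bartlett} P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network, IEEE Trans. Inf. Theory 44, 525 (1998).
\bibitem{Berry} D. W. Berry, A. M. Childs, Y. Su, X. Wang and N. Wiebe, Time-dependent Hamiltonian simulation with $L^1$-norm scaling, Quantum 4, 254 (2020).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press (2013).
\bibitem{Bu} K. Bu, D. E. Koh, L. Li, Q. Luo and Y. Zhang, Effects of quantum resources on the statistical complexity of quantum circuits, arXiv:2102.03282 (2021).
\bibitem{Campbell} E. Campbell, Random compiler for fast Hamiltonian simulation, Phys. Rev. Lett. 123, 070503 (2019).
\bibitem{Caro} M. C. Caro et al., Generalization in quantum machine learning from few training data, Nat. Commun. 13, 4919 (2022).
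\bibitem{Chen} C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp, Concentration for random product formulas, PRX Quantum 2, 040305 (2021).
\bibitem{CKP} A. Cosentino, R. Kothari and A. Paetznick, Dequantizing read-once quantum formulas, arXiv:1304.5164 (2013).
\bibitem{Daubechies} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM (1992).
\bibitem{Dong} Y. Dong, L. Lin, H. Ni and J. Wang, Infinite quantum signal processing, Quantum 8, 1558 (2024).
\bibitem{Jiao} Y. Jiao, Y. Wang and Y. Yang, Approximation bounds for norm constrained neural networks with applications to regression and GANs, arXiv:2201.09418 (2022).
\bibitem{Jukna} S. Jukna, \emph{Boolean Function Complexity}, Springer (2012).
\bibitem{Jung} H. Jung, Depth efficient transformations of arithmetic into Boolean circuits, in \emph{Fundamentals of Computation Theory}, Lecture Notes in Computer Science 199, 167 (1985).
\bibitem{Littlewood} J. E. Littlewood, On bounded bilinear forms in an infinite number of variables, Q. J. Math. 1, 164 (1930).
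\bibitem{Lupanov} O. B. Lupanov, A method of circuit synthesis, Izv. VUZ Radiofizika 1, 120 (1958).
\bibitem{LV} Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inf. Theory 56, 3491 (2010).
\bibitem{Meyer} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University Press (1992).
\bibitem{PerezSalinas} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum 4, 226 (2020).
\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, expos\'e 5, \'Ecole Polytechnique.
\bibitem{Schuld} M. Schuld, R. Sweke and J. J. Meyer, Effect of data encoding on the expressive power of variational quantum-machine-learning models, Phys. Rev. A 103, 032430 (2021).
\bibitem{SP} O. Shaya and L. Pira, Quantum resources constrain function approximation, arXiv:2611.30789 (2026).
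\bibitem{Vollmer} H. Vollmer, \emph{Introduction to Circuit Complexity}, Springer (1999).
\bibitem{Wainwright} M. J. Wainwright, \emph{High-Dimensional Statistics}, Cambridge University Press (2019).
\bibitem{Yu} Z. Yu, H. Yao, M. Li and X. Wang, Power and limitations of single-qubit native quantum neural networks, Adv. Neural Inf. Process. Syst. 35 (2022).
\bibitem{Zygmund} A. Zygmund, \emph{Trigonometric Series}, 3rd ed., Cambridge University Press (2002).
\end{thebibliography}

\end{document}
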